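# A ONE-FUNCTION PROOF THAT VALUE GRADIENT LEARNING IS BACKPROPAGATION THROUGH TIME

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fairbank, Prokhorov and Alonso proved that the critic-learning algorithm VGL(1), with a particular weighting matrix $\Omega_t$, makes the same weight update as backpropagation through time (BPTT) on the critic's greedy policy. We give a proof that needs no lemmas and never calculates the derivative of the greedy policy. It uses one scalar function, whose derivative in the action is the BPTT error signal and whose derivative in the weights is a negative multiple of the VGL(1) update. The function vanishes on the greedy policy, so the two updates agree. We deduce the convergence guarantee, and show by example that in discounted problems this guarantee needs a discount factor which is commonly omitted.

## 1 INTRODUCTION

In Adaptive Dynamic Programming, an agent in state $x_t$ takes an action $a_t\in\mathbb R^n$, collects a reward $r(x_t,a_t)$ and moves to $x_{t+1}=f(x_t,a_t)$. It seeks a policy that makes $\sum_t\gamma^t r(x_t,a_t)$ large, for a given discount factor $\gamma\in[0,1]$. The functions $f$ and $r$ are taken to be known and twice differentiable.

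One approach is to learn a *critic*, which estimates future reward, and to act greedily on it. Value-gradient learning (VGL) trains the critic by moving its state gradient towards a target. Another approach, BPTT [13], differentiates the total reward with respect to the policy's weights. The main theorem of Fairbank, Prokhorov and Alonso [10, section 7.3.2] is that VGL(1), suitably weighted, coincides with BPTT on the greedy policy. The guarantees of gradient ascent then become available for a general nonlinear critic.

The theorem originates with Fairbank [6] and Fairbank and Alonso [8], and also appears in [9]. The proofs in [6, 8, 10] share one plan. They solve the greedy condition for $\partial r/\partial a$. They then differentiate that condition implicitly and solve for the policy's derivative in the weights. Finally they substitute both formulae into BPTT. Our proof derives neither formula, and instead recognises the two algorithms as the two partial derivatives of a single function.

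The underlying device is classical: a multiplier, found from one linear system, spares us the derivative of an implicitly defined quantity. It appears in Céa's Lagrangian method [2] and in backpropagation through optimisation layers [1]. What we add is the particular function in equation 10, which makes both substitutions unnecessary. Among recent related results, adjoint matching [3, 4] identifies the first variation of a matching loss with that of a continuous-time control objective, but it varies the control directly and has no greedy maximisation to pass through. Maggiar [11] does differentiate through an optimised action, using its Jacobian and its first-order condition.

Section 2 defines the algorithms. Section 3 proves the equivalence and deduces convergence. Section 4 works through a discounted example, and section 5 concludes.

## 2 THE VGL(1) AND BPTT ALGORITHMS

This section restates the setting of [10].

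### 2.1 Definitions and Notation

**Vectors and matrices:** Vectors and gradients are columns. For a vector function $h(y)$, entry $(i,j)$ of $\partial h/\partial y$ is $\partial h^j/\partial y^i$.

**Trajectories:** A policy $\pi(x,w)$ with weights $w$ generates actions $a_t=\pi(x_t,w)$ for $0\le t<F$. Here $F$ is the termination time, which may be infinite. A subscript $t$ means evaluation at $(x_t,a_t,w)$. Both algorithms require $\pi$ to be differentiable along the trajectory, and we write $\frac{D}{Dx}=\frac{\partial}{\partial x}+\frac{\partial\pi}{\partial x}\frac{\partial}{\partial a}$.

**Critic:** The critic is any twice-differentiable function $\widetilde V(x,w)$, with gradient $\widetilde G=\partial\widetilde V/\partial x$. It scores actions by $\widetilde Q(x,a,w)=r(x,a)+\gamma\widetilde V(f(x,a),w)$. We abbreviate $\partial\widetilde Q/\partial a$ and $\partial^2\widetilde Q/\partial a\,\partial a$ as

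$$
g(x,a,w)=\frac{\partial r}{\partial a}+\gamma\frac{\partial f}{\partial a}\,\widetilde G(f(x,a),w),
\qquad H=\frac{\partial g}{\partial a}. \tag{1}
$$

**Vector critic:** A "DHP-style" critic supplies a differentiable $\widetilde G(x,w)$ directly, with no underlying $\widetilde V$. In that case equation 1 is the definition of $g$ and $H$.

### 2.2 The VGL(1) Update

The target gradients are computed backwards along the trajectory:

$$
G'_t=\left(\frac{Dr}{Dx}\right)_t+\gamma\left(\frac{Df}{Dx}\right)_tG'_{t+1},\qquad G'_F=0. \tag{2}
$$

If $F=\infty$, they are the limits of the truncated recursions, which are assumed to exist. The VGL(1) update with learning rate $\alpha$ is

$$
\Delta w=\alpha\sum_{t=1}^{F}C_t,\qquad
C_t=\left(\frac{\partial\widetilde G}{\partial w}\right)_t\Omega_t\,(G'_t-\widetilde G_t). \tag{3}
$$

The use of a weighting matrix goes back to Werbos [14]. The theorem concerns the choice $\Omega_0=0$ and

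$$
\Omega_{t+1}=-\left(\frac{\partial f}{\partial a}\right)_t^{T}H_t^{-1}\left(\frac{\partial f}{\partial a}\right)_t. \tag{4}
$$

The last term $C_F$ vanishes if the critic gradient is held fixed at terminal states. It may then be omitted, as it is in the pseudocode of [10].

### 2.3 The BPTT Update

The total discounted reward from state $x$ satisfies

$$
R(x,w)=r(x,\pi(x,w))+\gamma R\big(f(x,\pi(x,w)),w\big), \tag{5}
$$

where $R$ and its derivatives are read as zero at a terminal state. Differentiating in $x$ gives recursion 2 for $\partial R/\partial x$, so the vector that BPTT propagates backwards is $G'_t$. Differentiating in $w$ gives $(\partial R/\partial w)_t=B_t+\gamma(\partial R/\partial w)_{t+1}$, and hence

$$
\left(\frac{\partial R}{\partial w}\right)_0=\sum_{0\le t<F}\gamma^tB_t,
\quad\text{where}\quad
B_t=\left(\frac{\partial\pi}{\partial w}\right)_t\left[\left(\frac{\partial r}{\partial a}\right)_t+\gamma\left(\frac{\partial f}{\partial a}\right)_tG'_{t+1}\right]. \tag{6}
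$$

The BPTT update of [10, eq. 7.7], with learning rate $\beta$, omits the factor $\gamma^t$:

$$
\Delta w=\beta\sum_{0\le t<F}B_t. \tag{7}
$$

As in [10], reading the sum in equation 6 as a gradient presupposes that equation 5 can be differentiated and unrolled. For finite $F$, it suffices that small changes to $(x_t,w)$ leave the number of remaining steps unchanged. For $F=\infty$, we need $R$ to be differentiable along the trajectory and the remainders of the two unrolled recursions to tend to zero. We assume this whenever we refer to $\partial R/\partial w$. It is not needed for comparing updates 3 and 7.

## 3 A SHORT PROOF OF EQUIVALENCE AND CONVERGENCE

### 3.1 The Greedy Policy

A greedy policy chooses $\pi(x,w)$ to maximise $\widetilde Q(x,a,w)$ over $a\in\mathbb R^n$. Therefore

$$
g(x,\pi(x,w),w)=0\qquad\text{for all }w. \tag{8}
$$

At a maximum $H_t$ is negative semi-definite, so the matrix in equation 4 is positive semi-definite whenever it exists. For a vector critic there is no $\widetilde Q$, and "greedy" simply means equation 8.

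### 3.2 Equivalence of the Two Updates

**Theorem 1** (Fairbank, Prokhorov and Alonso). *Let $\pi$ be greedy and differentiable along a trajectory on which every $H_t$ is invertible. Then $B_t=\gamma^2C_{t+1}$ at every step. Hence the BPTT update 7 equals the VGL(1) update 3 with $\alpha=\beta\gamma^2$.*

**Proof:** Fix the step $t$ and the current weights $w$. Define the constant vector

$$
a'=a_t-\gamma H_t^{-1}\left(\frac{\partial f}{\partial a}\right)_t(G'_{t+1}-\widetilde G_{t+1}), \tag{9}
$$

and, for a variable action $a$ and variable weights $v$, the scalar function

$$
Z(a,v)=(a-a')^T g(x_t,a,v). \tag{10}
$$

At $(a,v)=(a_t,w)$ its partial derivatives are

$$
\begin{aligned}
\frac{\partial Z}{\partial a}&=g_t+H_t(a_t-a')=\left(\frac{\partial r}{\partial a}\right)_t+\gamma\left(\frac{\partial f}{\partial a}\right)_tG'_{t+1}
&&\text{by eqs. 1, 9,}\\[4pt]
\frac{\partial Z}{\partial v}&=\gamma\left(\frac{\partial\widetilde G}{\partial w}\right)_{t+1}\left(\frac{\partial f}{\partial a}\right)_t^T(a_t-a')=-\gamma^2C_{t+1}
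&&\text{by eqs. 1, 9, 4.}
\end{aligned}
$$

By the chain rule, the function $v\mapsto Z(\pi(x_t,v),v)$ therefore has gradient $B_t-\gamma^2C_{t+1}$ at $w$. By equation 8 this function is identically zero. ■

### 3.3 Conditions for Convergence

Write $J(w)=R(x_0,w)$. Theorem 1 and equation 6 show that

$$
\Delta w=\beta\sum_{t=1}^{F}\gamma^{t+1}C_t \tag{11}
$$

is exactly the gradient-ascent step $\beta\nabla J(w)$. For $\gamma=1$ this is update 3. For $\gamma<1$ it is update 3 with $\alpha=\beta\gamma^2$ and with $\Omega_t$ multiplied by $\gamma^{t-1}$, which restores the factor omitted from equation 7.

Every convergence guarantee for gradient ascent on $J$ thus applies to update 11. The following standard one makes precise the conditions of boundedness, smoothness and small step size in [10, section 7.3.3].

**Corollary 2.** *Let $w_0,w_1,\ldots$ be generated by update 11, with the hypotheses of Theorem 1 holding at each iterate. Suppose that $J$ is bounded above, that $\nabla J$ exists and is $L$-Lipschitz on each segment $[w_k,w_{k+1}]$, and that $0<\beta<2/L$. Then $J(w_k)$ is non-decreasing and converges, and $\nabla J(w_k)\to0$.*

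**Proof:** With $d_k=\nabla J(w_k)$,

$$
J(w_{k+1})-J(w_k)=\beta\int_0^1d_k^T\,\nabla J(w_k+s\beta d_k)\,ds\ \ge\ \beta\left(1-\tfrac12L\beta\right)\|d_k\|^2 .
$$

So $J(w_k)$ is non-decreasing, and it converges because it is bounded above. Summing over $k$ gives $\sum_k\|d_k\|^2<\infty$. ■

### 3.4 Notes on the Function $Z$

- **Where it comes from.** Correcting $\widetilde G_{t+1}$ to its target $G'_{t+1}$ would disturb the greedy condition. The vector $a'$ is the action proposed by one Newton step, with matrix $H_t$, to restore that condition. Thus $Z$ is the displacement from a target action, multiplied by the residual of the greedy condition.

- **What is saved.** The proof in [10] uses the greedy condition twice: in its Lemma 3, to eliminate $\partial r/\partial a$, and in its Lemma 4, a six-line matrix calculation of $\partial\pi/\partial w$. A five-line substitution follows. Here both quantities are left as they stand in $B_t$. The greedy condition is used once, to say that a scalar function is zero.

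- **Non-greedy policies.** Only the last sentence of the proof uses greediness. For any differentiable policy $\pi(x,w)$, with residual $\rho(w)=g(x_t,\pi(x_t,w),w)$ at the fixed state $x_t$, the preceding lines give
$$
B_t-\gamma^2C_{t+1}=\left(\frac{\partial\pi}{\partial w}\right)_t\rho+\frac{\partial\rho}{\partial w}\,(a_t-a').
$$
This is the exact gap between the algorithms in a setting where the two lemmas just mentioned generally fail.

- **Other critics and policies.** Symmetry of $H_t$ was not used, so vector critics are covered. The critic in equation 1 may also be evaluated at any differentiable $y(x,a)$ in place of $f(x,a)$. The proof is unchanged if $\widetilde G$ and $\partial\widetilde G/\partial w$ in $a'$ and $C_{t+1}$ are evaluated at $y(x_t,a_t)$. The choice $y=x$ gives Doya's policy [5], which is used in [10, section 7.4.2].

- **Noise.** The proof treats $G'_{t+1}$ as an arbitrary vector. It therefore holds for each realisation of additive noise, with the critic evaluated at the successor state used in the greedy look-ahead.

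## 4 A DISCOUNTED EXAMPLE

This example checks Theorem 1 by hand, and shows that Corollary 2 would be false for the unmodified update 3 when $\gamma<1$. Nota and Thomas [12] showed that omitting $\gamma^t$ can send a policy-gradient method in the wrong direction. We obtain that effect for VGL by adapting the three-step problem and shared weights of [7].

### 4.1 The Problem

Let $\gamma=\frac12$, $F=3$, $x_0=0$ and $x_{t+1}=x_t+a_t$, with all variables scalar. The three rewards are

$$
r_0=-\tfrac12a_0^2,\qquad r_1=-\tfrac12a_1^2,\qquad r_2=-\tfrac12a_2^2-28x_2^2 .
$$

The critic at time $t$ is $c_twx$, with one weight $w$ and $(c_0,c_1,c_2,c_3)=(0,6,-4,0)$. Formally, $t$ is a second state coordinate and the coefficients are interpolated smoothly in it. Actions do not affect that coordinate, so it contributes to neither update.

### 4.2 Results

Here $g=-a+\frac12c_{t+1}w$, so $H_t=-1$ and $\Omega_{t+1}=1$. The greedy actions are $(3w,-2w,0)$, whatever the position. Thus $x_2=w$ and

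$$
J(w)=-\tfrac92w^2-w^2-7w^2=-\tfrac{25}{2}w^2,
$$

which is bounded above and has a Lipschitz gradient. Equation 2 gives $G'_2=-56w$ and $G'_1=-28w$. Equations 6 and 3 then give

$$
(B_0,B_1,B_2)=(-51w,\ 52w,\ 0),\qquad (C_1,C_2,C_3)=(-204w,\ 208w,\ 0),
$$

in agreement with Theorem 1.

Update 11 is $\Delta w=-25\beta w$, which converges to the optimum $w=0$ for $0<\beta<2/25$. Update 3 is $\Delta w=4\alpha w$. For every $\alpha>0$ and every nonzero initial weight, it gives $|w|\to\infty$ and $J\to-\infty$. The BPTT update 7 diverges in the same way.

## 5 CONCLUSIONS

The equivalence of VGL(1) and BPTT follows from differentiating one scalar function that vanishes on the greedy policy. The argument holds step by step, for every discount factor and for both scalar and vector critics, under the hypotheses of the original theorem. Convergence is inherited from gradient ascent: directly when $\gamma=1$, and with the discount weights of equation 11 otherwise. Section 4 shows that those weights cannot in general be dropped.
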